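# The Value of Earlier Batches in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals in batched experiments whose assignment probabilities, stopping time and target parameter are chosen by an unknown adaptive rule. Inference from the last batch alone has been regarded as optimal in this setting. We show that it is inadmissible: some intervals have exact coverage conditional on all earlier data, and smaller expected relative length under every rule and parameter value. We then determine how much can be gained. When the earlier batches are at most comparable in size to the last, the minimax gain is, up to constants, their relative size divided by the squared detection radius of the class of possible targets. This holds for every class, under either conditional or unconditional coverage. When the last batch is large we find the exact constant, and conditioning costs nothing to first order. When the earlier batches are large, conditioning caps the gain for 95% intervals at about 15%, and we find the order of the minimax unconditional length for every class of targets.

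## 1 Introduction

An experimenter samples units in batches $t=1,\dots,T$ and randomizes them among $K$ arms with unknown means $\mu\in\mathbb R^K$. Before each batch she looks at the results so far and sets the assignment probabilities. At some point she declares that the next batch will be the last, and names a target $\tau=\eta'\mu$. An analyst must then report a confidence interval for $\tau$. The analyst sees her decisions, but does not know what she would have decided had the data been different. A pilot study followed by a main experiment is the case $T=2$.

Existing methods address parts of this problem. Reweighting handles adaptive assignment when the target is fixed (Zhang et al., 2020; Hadad et al., 2021). Selective inference improves on sample splitting when the selection rule is known (Fithian et al., 2014; Kivaranovic and Leeb, 2024). Simultaneous intervals (Berk et al., 2013) and combination tests (Bauer and Kieser, 1999) allow unknown rules, but their guarantees are unconditional and they can do worse than discarding the earlier data. Goeman and Solari (2024) improve on splitting in multiple testing by testing further hypotheses.

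Chen and Andrews (2023) ask how far one can improve on the last-batch interval while knowing little about the rule. They show that coverage conditional on the experimenter's decisions, for all rules, forces coverage conditional on all earlier data. They conclude that the earlier batches are then unusable, and turn to restricted rules. This conclusion agrees with the usual accounting in selective inference, where precision is measured by the Fisher information left after conditioning (see Neufeld et al., 2026).

This paper answers their question without restricting the rule. We begin with a simple example. Take the last-batch 90% interval and, if necessary, stretch it to include the estimate from the earlier batches. The result has 95% coverage conditional on all earlier data, and is up to 15% shorter on average than the last-batch 95% interval. A damped version improves on the last batch under *every* rule (Theorem 1).

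Our main result gives the size of the best possible improvement. Let $r$ be the size of the earlier batches relative to the last. For bounded $r$, the largest proportional reduction in expected length that can be guaranteed over all rules is of order

$$r/\rho^2 .$$

Here $\rho$ is the detection radius of the class of targets: roughly, the strength at which a signal in an unknown target direction becomes distinguishable from Gaussian noise (Theorem 2). An earlier observation is therefore worth order $1/\log K$ of a fresh one if the target may be any arm mean, and order $1/\sqrt K$ if it may be any linear combination. Intervals with exact conditional coverage attain this order, and intervals that need only unconditional coverage cannot beat it.

Two further results cover the extremes. As $r\to0$, the conditional and unconditional gains agree, including the constant (Theorem 3). If the target and last-batch allocation are fixed in advance, the earlier batches keep their full value to first order, even though we condition on all of them. For large $r$ the two problems separate. The best unconditional interval then pays the price of simultaneous inference over only $e^r$ of the targets (Theorem 4). It can be shorter than both the last-batch and the simultaneous interval by an unbounded factor.

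Two comments on earlier work are in order. First, our results do not contradict the lemma of Chen and Andrews, or the optimality of the last-batch interval among conditionally unbiased procedures. Our conditional intervals use the earlier data to divide the error probability between the two tails. This device is due to Pratt (1961, 1963), and Yu and Hoff (2018) tune it with independent data from other groups. The difficulty here is that the tuning data also chose the target, in an unknown and possibly adversarial way. Second, the role of least favorable Fisher information follows Huber (1964) and the second-order minimax theory of Levit (1980) and Bickel (1981).

Section 2 sets up the problem, and Section 3 constructs the intervals. Section 4 contains the main result. Sections 5 and 6 treat a large last batch and large earlier batches. All proofs are in the appendix.

## 2 Problem setup

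We use the Gaussian model of Chen and Andrews (2023), which is the large-batch limit of general batched experiments (Hirano and Porter, 2023). Given the past, the vector of arm means in batch $t$ satisfies

$$X_t\sim N(\mu,V_t),\qquad V_t=\operatorname{diag}\big(s_k^2/(n_t\Pi_{tk})\big).$$

The arm variances $s_k^2$ are known, $n_t$ is the batch size, and $\Pi_{tk}>0$ is the assignment probability. We assume $2\le T\le T_0$.

The *record* of the experiment is $a=(T,V_{1:T},\eta)$, with $\eta\ne0$. A *menu* $\mathcal A$ is a set of permitted records. A *design* is any rule, possibly randomized, that always produces a record in $\mathcal A$ and acts as follows. Before batch $t$, it uses $X_{1:t-1}$ to choose $V_t$, to decide whether the batch is the last, and, if so, to choose $\eta$. The menu limits the experimenter's options. It does not limit how she chooses among them.

### 2.1 Inference problem

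Fix $\alpha\in(0,1/2)$. Let $z=\Phi^{-1}(1-\alpha/2)$, $z_*=\Phi^{-1}(1-\alpha)$ and $\sigma^2=\eta'V_T\eta$. Let $\mathcal F$ be generated by $(a,X_{1:T-1})$. We write $\varphi$ for the standard normal density, and $Z$ for a standard normal vector, in any dimension.

A procedure maps $(a,X_{1:T})$ to an interval $C$. It is *conditionally valid* if $P(\tau\in C\mid\mathcal F)\ge1-\alpha$ almost surely for every $\mu$ and every design. It is *valid* if $P(\tau\in C)\ge1-\alpha$ for every $\mu$ and every design. Coverage conditional on the record, which is the criterion of Chen and Andrews, lies between these two.

We measure length relative to the last-batch interval $\eta'X_T\pm z\sigma$:

$$R(C)=\sup_{\mu,\ \text{designs}}E\,\frac{|C|}{2z\sigma}.$$

Let $R_c$ and $R_u$ be the infima of $R(C)$ over conditionally valid and valid procedures. Then $R_u\le R_c\le1$. A procedure with $R(C)<1$ improves on the last batch at every $\mu$ and under every design.

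## 3 Conditional inference for unrestricted designs

The example in the introduction is Pratt's (1961) interval, with an estimate in place of his prior guess. Let $R_*=\{(1-\alpha)z_*+\varphi(z_*)\}/z$.

**Proposition 1.** *Let $\hat\tau$ be $\mathcal F$-measurable, and let $C$ be the smallest interval containing $\hat\tau$ and $\eta'X_T\pm z_*\sigma$. Then $C$ is conditionally valid, and*

$$E\,\frac{|C|}{2z\sigma}\le R_*+\frac{\varphi(0)+\varphi(z_*)}{4z}\,E\Big(\frac{\hat\tau-\tau}{\sigma}\Big)^2 .$$

*Moreover, $R_c\ge R_*$ for every menu.*

At $\alpha=0.05$ the bound is at most $0.85+0.065\,E[(\hat\tau-\tau)^2/\sigma^2]$. For example, take three arms with equal variances and four equal, balanced batches. Let the target be any contrast, chosen in any way after the third batch, and let $\hat\tau$ pool the first three batches. The expectation is at most $2/3$, so the interval is more than 10% shorter on average.

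If $\hat\tau$ is noisy or badly biased by selection, this interval can be longer than the last-batch interval. We therefore need a more flexible family. Let

$$\gamma=V_T\eta/\sigma,\qquad m(v)=X_T-v\gamma .$$

The vector $m(v)$ is the last-batch estimate of $\mu$ under the hypothesis $\tau=\eta'X_T-\sigma v$. Call $b(v)$ a *tilt* if it is a measurable function of $(a,X_{1:T-1},m(v))$. Let $\operatorname{cv}(b)$ be the $1-\alpha$ quantile of $|N(b,1)|$, and set

$$C_b=\{\eta'X_T-\sigma v:\ |v+b(v)|\le\operatorname{cv}(b(v))\}.$$

Finally, let $\delta=\min(z_*,1)$.

**Lemma 1.** *(i) For every tilt, $P(\tau\in C_b\mid\mathcal F)=1-\alpha$.*

*(ii) Let $b_0$ be a tilt that is continuous and nondecreasing in $v$, with $|b_0|\le1$. Suppose $E[b_0(\delta)-b_0(-\delta)]\ge\kappa>0$ for every $\mu$ and design. Then for $b=\kappa b_0/(4z)$, the set $C_b$ is an interval and $R(C_b)\le1-\kappa^2/(16z^2)$.*

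**Theorem 1.** *Suppose an $\mathcal F$-measurable estimator satisfies $E[|\hat\tau-\tau|/\sigma]\le B$ for every $\mu$ and design. Then an interval with exact conditional coverage satisfies*

$$R(C)\le1-\frac{\delta^2}{16z^2(2B+3)^2}.$$

*In particular, $R_c<1$ whenever the batch sizes and first-batch probabilities are fixed, with no restriction on later probabilities, on stopping, or on $\eta\in\mathbb R^K$.*

## 4 Gain relative to last-batch inference

To find the best possible gain, we need to fix the relative size of the batches.

**Assumption 1.** The menu is the product of a set of early paths $(T,V_{1:T-1})$ and a set of final choices $(V_T,\eta)$. There are a positive diagonal matrix $V$ and numbers $r>0$ and $\Gamma\ge1$ such that:

1. $V/\Gamma\preceq V_T\preceq V$ for every final choice.
2. The early precision $\Lambda=\sum_{t<T}V_t^{-1}$ satisfies $\Lambda\succeq rV^{-1}$ on every early path, and $\Lambda\preceq\Gamma rV^{-1}$ on at least one.

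Let $H$ be the set of unit vectors $V^{-1/2}\gamma/\|V^{-1/2}\gamma\|$ generated by the final choices. If $V_T=V\propto I$, these are the normalized targets. Define

$$\mathcal E_\nu(t)=\iint\cosh(t^2h'\tilde h)\,\nu(dh)\,\nu(d\tilde h),\qquad \rho(H)=\sup\{t\ge0:\ \inf_\nu\mathcal E_\nu(t)\le2\},$$

where $\nu$ ranges over finitely supported distributions on $H$.

We call $\rho(H)$ the *detection radius*. It is the signal strength up to which the second-moment method shows that $N(\pm th,I)$, with $h\in H$ unknown, cannot be reliably distinguished from $N(0,I)$ (Ingster and Suslina, 2003). For the sharpness of such moment bounds in testing, see Abdalla et al. (2026) and Corollary 3 of arXiv:2612.47594. We use the testing problem only as an interpretation.

**Theorem 2.** *Under Assumption 1, there are constants $c_1,c_2>0$, depending only on $(\alpha,\Gamma)$, such that*

$$c_1\,\frac{r}{(1+r)\,\rho(H)^2}\ \le\ 1-R_c\ \le\ 1-R_u\ \le\ c_2\,\frac{r}{\rho(H)^2}.$$

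*The first bound is attained by a nonrandomized interval with exact conditional coverage.*

The constants do not depend on $K$, $T_0$ or the class of targets. For $V\propto I$, $K\ge2$ and bounded $r$, the theorem gives the following orders.

| The target may be | $\rho^2$ | Minimax gain |
|---|---|---|
| any arm minus a common control | $1$ | $r$ |
| any arm mean, or any pairwise difference | $\log K$ | $r/\log K$ |
| any linear combination | $\sqrt K$ | $r/\sqrt K$ |

For arm means, Theorems 1 and 2 together give a gain of order $\min(1,r/\log K)$ for all $r$.

For comparison, Chen and Andrews recover one additional statistic by assuming that the design is location-invariant. In a balanced experiment, that statistic lowers the variance of an arm mean by the fraction $r/\{(1+r)K\}$ and leaves the variance of contrasts unchanged. With many arms, a gain of larger order is thus available without location-invariance.

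**Remark 1 (Proof strategy).** Suppose the target may be any linear combination. Selection can make the standardized early error in the target direction as large as $\sqrt K$, so Theorem 1 gives a gain of only $r/K$. However, the last batch also measures the early error in the directions that were not selected. The full standardized discrepancy between the early and last batches has squared norm $K\pm O(\sqrt K)$ under any design. Every line meets this thin shell in a set of length $O(K^{1/4})$. The other directions therefore say a good deal about the discrepancy in the target direction.

Lemma 2 constructs a set with this property for every $H$, with $\rho(H)$ in place of $K^{1/4}$. It must work for all lines at once, because the direction is chosen after seeing the noise. Conversely, Lemma 3 constructs a selection rule under which the early noise carries Fisher information $O(\rho^{-2})$ in the selected direction. Lemmas 4 and 5 turn this into a bound on length.

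## 5 Exact asymptotics for a large last batch

Fix any finite menu. Write the earlier batches as $X_t=\mu+V_t^{1/2}\xi_t$, where $\xi=(\xi_1,\dots,\xi_{T_0-1})$ is standard normal and the last batch has its own independent noise. At a given $\mu$, a design is described by the probabilities $q_a(\xi)$ of producing each record $a$. The set $\mathcal Q$ of such families is the same for all $\mu$. Let $\mathcal Q^\circ$ contain those for which each $q_a$ is bounded away from zero and has bounded derivatives of all orders.

Let $g_a$ have blocks $V_t^{-1/2}\gamma$ for $t<T$ and zero blocks afterwards, and let $\partial_{g}$ denote the derivative along $g$. Define

$$J(q)=\sum_a\int\{\partial_{g_a}\log(q_a\varphi)\}^2\,q_a\varphi,\qquad J=\inf_{q\in\mathcal Q^\circ}J(q).$$

Thus $J$ is the Fisher information that the earlier batches retain under the least favorable design.

**Theorem 3.** *Replace $V_T$ by $\varepsilon^2V_T$ in every record of a finite menu, and let $J$ be computed at $\varepsilon=1$. As $\varepsilon\to0$,*

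$$R_c=1-\tfrac12J\varepsilon^2+o(\varepsilon^2)\qquad\text{and}\qquad R_u=1-\tfrac12J\varepsilon^2+o(\varepsilon^2).$$

The earlier batches contribute no Fisher information once we condition on them. Nevertheless, to first order they shorten a conditional interval as much as they shorten an unconditional one. When the final choice is fixed, an optimal procedure is explicit.

**Corollary 1.** *In Theorem 3, suppose all records share the same $(V_T,\eta)$, while earlier assignment and stopping remain adaptive. Let*

$$b(v)=\gamma'\sum_{t<T}V_t^{-1}(X_t-m(v)).$$

*Then $J=\min_a\|g_a\|^2$, and $C_b$ attains the expansion in Theorem 3. Under every $\mu$ and design, its expected relative length is within $O(\varepsilon^3)$ of that of the naive Wald interval that pools all batches.*

## 6 Unconditional inference with large earlier batches

By Proposition 1, $R_c$ stays between $R_*$ and $1$ however large $r$ is. Unconditional intervals can be much shorter. Let $H_0$ be the set of normalized targets $V^{1/2}\eta/\|V^{1/2}\eta\|$, and let

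$$w_r=\sup\Big\{E\max_{h\in N}|h'Z|:\ N\subset H_0,\ |N|\le e^r\Big\}.$$

**Theorem 4.** *Under Assumption 1 with $r\ge1$, there are constants $c_1,c_2>0$, depending only on $(\alpha,\Gamma)$, such that*

$$c_1\,w_r/\sqrt r\ \le\ R_u\ \le\ c_2\,w_r/\sqrt r.$$

The procedure replaces $\eta$ by the nearest of at most $e^r$ prespecified targets. It estimates that target from the earlier batches and the remainder from the last batch.

Simultaneous inference has relative length of order $w_\infty/\sqrt r$, and last-batch inference has relative length one. Both can be far from optimal. For example, let $H_0$ be a spherical cap of radius $r^{-1/2}$ with $K=r^2$, so that the experimenter may slightly reweight a prespecified average. Both standard methods have relative length of order one. But $w_r=O(1)$, so $R_u$ is of order $r^{-1/2}$.

## 7 Conclusion

Data that were used to choose a design and a target, in an unknown way, remain useful for inference on that target. When the batches have comparable sizes, their value is governed by the detection radius of the class of targets, and conditioning on them does not change its order.

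The results have three limits. They are proved in the Gaussian model with known variances. The conditional gains concern two-sided length, averaged over the earlier batches, and require giving up equal tails. Finally, for a general class and large $r$, we determine the order of the minimax length, but the gain $1-R_c$ only within a factor of order $r$.

## Appendix A Proofs for results in the main text

We write $\lesssim$ for inequality up to a constant depending only on $(\alpha,\Gamma)$. Let $v^*=(\eta'X_T-\tau)/\sigma$. Given $\mathcal F$, it is standard normal and has covariance $\gamma$ with $X_T$. It is therefore conditionally independent of $m(v^*)$.

### A.1 Improvability

**Proof of Proposition 1.** If $\tau<\hat\tau$, the interval covers exactly when $v^*\le z_*$. If $\tau>\hat\tau$, it covers exactly when $v^*\ge-z_*$. If $\tau=\hat\tau$, it always covers. This proves conditional validity.

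With $u=(\hat\tau-\tau)/\sigma$,

$$E[|C|/\sigma\mid\mathcal F]=k(u):=E(z_*+Z-u)_++E(z_*-Z+u)_+ .$$

The function $k$ is even, $k(0)=2zR_*$, and $k''(u)=\varphi(z_*-u)+\varphi(z_*+u)\le\varphi(0)+\varphi(z_*)$. Taylor's theorem gives the upper bound.

For the lower bound we follow Pratt (1961). Take a design that always produces the same record. Conditional validity at $\mu+x\gamma$ and the Neyman–Pearson lemma give $P_\mu(\tau+x\sigma\in C\mid\mathcal F)\ge\Phi(z_*-|x|)$. This holds almost surely under $\mu$, since the null sets of $X_{1:T-1}$ do not depend on the mean. Taking expectations and integrating over $x$ gives $E|C|/\sigma\ge2zR_*$. ∎

**Proof of Lemma 1.** Given $\mathcal F$, $b(v^*)$ is independent of $v^*$. Part (i) follows from the definition of $\operatorname{cv}$.

Differentiating $\Phi(\operatorname{cv}-b)-\Phi(-\operatorname{cv}-b)=1-\alpha$ gives $\operatorname{cv}'(b)=\tanh(b\operatorname{cv}(b))$. Hence, for all real $b$,

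$$|\operatorname{cv}'|<1,\qquad \operatorname{cv}(b)\le ze^{b^2/2},\qquad \operatorname{cv}(b)=z+zb^2/2+O(b^4).\tag{A.1}$$

The defining equation also gives $\operatorname{cv}(b)-|b|\ge z_*$.

For (ii), put $\beta=\kappa/(4z)$. Then $\beta\le1$, because $\kappa\le2$ and $z>1/2$. Both functions $\pm\operatorname{cv}(b(v))-b(v)$ are continuous and nonincreasing in $v$. The accepted values of $v$ therefore form an interval $[v_-,v_+]$, where $v_\pm=\pm\operatorname{cv}(b(v_\pm))-b(v_\pm)$. Its length is

$$|C_b|/\sigma=\operatorname{cv}(b(v_+))+\operatorname{cv}(b(v_-))-\{b(v_+)-b(v_-)\}.\tag{A.2}$$

Since $v_+\ge\delta$, $v_-\le-\delta$ and $e^{\beta^2/2}\le1+\beta^2$, its expectation is at most $2z+2z\beta^2-\beta\kappa=2z-\kappa^2/(8z)$. ∎

**Proof of Theorem 1.** Let $L=2B+3$ and $d=(\hat\tau-\eta'X_T)/\sigma$. Let $b_0(v)$ be

$$\frac{\hat\tau-\eta'm(v)}{L\sigma}=\frac{d+v}{L},$$

truncated to $[-1,1]$. Since $E|d|\le B+1$, we have $|d|\le L-1$ with probability at least $1/2$. Lemma 1 thus applies with $\kappa=\delta/L$.

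For the last claim, $V_1\preceq cV_T$ with $c=\max_tn_t/(n_1\min_k\Pi_{1k})$. By Cauchy–Schwarz, $\hat\tau=\eta'X_1$ satisfies the hypothesis with $B=\sqrt{cK}$. ∎

### A.2 Two properties of the detection radius

In this subsection $H$ is any nonempty set of unit vectors, $\rho=\rho(H)$, and constants are absolute. We have $1\le\rho^4\le2K$. The first inequality holds because $\cosh1<2$. The second holds because $\cosh x\ge1+x^2/2$ and

$$\iint(h'\tilde h)^2\,d\nu\,d\nu=\Big\|\int hh'\,d\nu\Big\|_F^2\ge1/K.\tag{A.3}$$

**Lemma 2.** *There is a closed set $A\subset\mathbb R^K$ such that:*

*(i) every line with direction in $H$ meets $A$ in a set of length at most $20\rho$;*

*(ii) with probability at least $1/2$, $A$ contains the unit ball centered at $Z$.*

*Proof.* Put $t=2\rho$. Let $\nu$ minimize $\mathcal E_\nu(t)$ over all distributions on the closure of $H$. A minimizer exists by weak compactness and continuity. Finitely supported distributions on $H$ are dense in this set, so the minimum equals $1+M$ for some $M>1$. Moving mass toward any $h\in H$ cannot lower the objective, so

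$$\int\cosh(t^2h'\tilde h)\,\nu(d\tilde h)\ge1+M .$$

In what follows $d$ ranges over $2,4,6,\dots$. With $\mathrm{He}_d$ the monic Hermite polynomial, define

$$k_d(h)=\frac{t^{2d}}{d!}\int(h'\tilde h)^d\,\nu(d\tilde h),\qquad F_d(x)=\frac{t^d}{d!}\int\mathrm{He}_d(\tilde h'x)\,\nu(d\tilde h).$$

Then $\sum_dk_d(h)\ge M$ for every $h\in H$. The identity $E[\mathrm{He}_d(h'Z)\mathrm{He}_d(\tilde h'Z)]=d!\,(h'\tilde h)^d$ gives $\sum_dEF_d(Z)^2=M$. Let

$$A=\{x:\ |F_d(x)|\le3\cdot2^{d/2}\sqrt M\ \text{ for all }d\}.$$

For (i), fix $h\in H$. Since $\sum_d2^{-d/2}=1$, some $d$ has $k_d(h)\ge2^{-d/2}M$. For every $x$, the polynomial $u\mapsto F_d(x+uh)$ has degree $d$ and leading coefficient $k_d(h)/t^d$. Pólya's inequality states that a monic polynomial $p$ of degree $d$ satisfies $|\{u\in\mathbb R:|p(u)|\le y\}|\le4(y/2)^{1/d}$ (Aigner and Ziegler, 2018). Here we may take $y=3(2t)^d$. The length is then at most $8t\sqrt{3/2}<20\rho$.

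For (ii), we use the Hermite identity $F_d(x)=2^{d/2}EF_d((x+\tilde Z)/\sqrt2)$, where $\tilde Z$ is standard normal. For $\|y\|\le1$, a change of measure and Cauchy–Schwarz give

$$F_d(x+y)^2=2^d\Big(E\Big[F_d\big(\tfrac{x+\tilde Z}{\sqrt2}\big)e^{y'\tilde Z-\|y\|^2/2}\Big]\Big)^2\le2^de\,\Xi(x),\qquad \Xi(x)=\sum_dEF_d\big(\tfrac{x+\tilde Z}{\sqrt2}\big)^2.$$

Since $E\,\Xi(Z)=M$, we have $\Xi(Z)\le2M$ with probability at least $1/2$. As $2e<9$, this proves (ii). ∎

**Lemma 3.** *There are finitely many $h\in H$, and smooth positive functions $q_h$ on $\mathbb R^K$ summing to one, such that*

$$\sum_h\int\{\partial_h\log(q_h\varphi)\}^2q_h\varphi\lesssim\rho^{-2}.$$

*Proof.* For $0\le\theta\le1$, the power series of $\cosh$ gives $\mathcal E_\nu(\theta t)-1\le\theta^4(\mathcal E_\nu(t)-1)$. We may therefore choose a finitely supported $\nu$ with $\mathcal E_\nu(\rho/2)\le2$. With $t=\rho/8$, it satisfies $\mathcal E_\nu(t)\le1+1/256$ and $\mathcal E_\nu(2t)\le2$.

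*The rule.* Consider an auxiliary model, with expectation $\tilde E$, in which $Y=Uh+Z$. Here $h\sim\nu$, $U$ has density $\pi(u)\propto(1-u^2/t^2)_+^4$, and $(h,U,Z)$ are independent. The density of $Y$ is $L\varphi$, where

$$L(x)=\sum_h\nu(h)\,l(h'x),\qquad l(y)=\int e^{uy-u^2/2}\pi(u)\,du .$$

Let $q_h(x)=\nu(h)\,l(h'x)/L(x)$, the posterior probability of $h$ in this model. Then $\partial_h\log(q_h\varphi)=s(h'x)-\partial_h\log L(x)$, where $s$ is the derivative of the log density of $h'Y$. By Cauchy–Schwarz, the sum in the lemma is

$$\tilde E\,\frac{\{s(h'Y)-\partial_h\log L(Y)\}^2}{L(Y)}\le\Big(\tilde E\{s(h'Y)-\partial_h\log L(Y)\}^4\Big)^{1/2}\Big(E\,L(Z)^{-1}\Big)^{1/2}.\tag{A.4}$$

*The negative moment.* We use convexity to control a lower tail, as in Paouris and Valettas (2018). Since $U$ is symmetric and $|U|\le t$, we have $EL(Z)^2\le\mathcal E_\nu(t)$. Also $EL(Z)=1$. Hence $P(L(Z)\le1/2)\le1/64$ and $P(L(Z)\le2)\ge1/2$.

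The function $\log L$ is convex, and marginals of log-concave functions are log-concave (Prékopa, 1973). So $y\mapsto P(\log L(Z)\le y)$ is log-concave. It increases by a factor of at least $32$ between $-\log2$ and $\log2$. It is therefore at most a constant times $e^{5y/2}$ for $y\le-\log2$, and $E\,L(Z)^{-1}\lesssim1$.

*The fourth moments.* We have $s(h'Y)=\tilde E[(\pi'/\pi)(U)\mid h'Y]$. Thus $\tilde Es(h'Y)^4\le\int(\pi'/\pi)^4\pi\lesssim t^{-4}$.

By convexity of $\log L$,

$$t\,|\partial_h\log L(Y)|\le\max_\pm\log L(Y\pm th)-\log L(Y).$$

Let $\epsilon$ be an independent random sign. The variable $U+\epsilon t$ is symmetric and bounded by $2t$. Hence $Y+\epsilon th$ has a density $L_2\varphi$ with $EL_2(Z)^2\le2$, and $\tilde EL(Y+\epsilon th)=E[L(Z)L_2(Z)]\le2$. Also $\tilde E[1/L(Y)]=1$. Since $(\log x)_+^4\le24x$, we obtain $\tilde E\{\partial_h\log L(Y)\}^4\lesssim t^{-4}$. Substituting these bounds into (A.4) completes the proof. ∎

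### A.3 An information inequality for length

Let $\lambda=1/\varphi(z)$. For a positive, continuously differentiable density $f$ on $\mathbb R$, define

$$\Delta(f)=\int_{|v|\le z}(1-\lambda f)_++\int_{|v|>z}(\lambda f-1)_+,\qquad I(f)=\int(f'/f+v)^2f .$$

Every Borel set $B$ satisfies

$$|B|+\lambda\int_{B^c}f\ \ge\ \int\min(1,\lambda f)=2z+\lambda\int_{|v|>z}f-\Delta(f).\tag{A.5}$$

**Lemma 4.** $\Delta(f)\lesssim I(f)$.

*Proof.* Since $\Delta(f)\le2z+\lambda$, we may assume $I=I(f)\le1$. Put $u=\sqrt{f/\varphi}$, so that $\int u^2\varphi=1$ and $\int(u')^2\varphi=I/4$. The Gaussian Poincaré inequality gives $1-(\int u\varphi)^2\le I/4$. Hence $\int(u-1)^2\varphi\le I/2$.

On $[-z-1,z+1]$, these bounds on $u-1$ and $u'$ imply $\sup|u-1|\lesssim\sqrt I$, and so $\sup|f-\varphi|\lesssim\sqrt I$. On the same interval, $\lambda\varphi(v)-1$ has the sign of $z-|v|$ and magnitude at least $c\,\big||v|-z\big|$. The integrand of $\Delta$ is thus at most $(c'\sqrt I-c\,\big||v|-z\big|)_+$, whose integral is $O(I)$.

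Outside this interval, the integrand vanishes unless $u^2\ge\varphi(z)/\varphi(z+1)>1$. In that case $f\lesssim(u-1)^2\varphi$, so this region also contributes $O(I)$. ∎

The next lemma plays the role of the van Trees inequality (Gill and Levit, 1995).

**Lemma 5.** *Let $q$ describe a design supported on finitely many records, with each $q_a$ smooth and positive. Then $1-R_u\lesssim J(q)$.*

*Proof.* Draw $\mu\sim N(0,\omega^2I)$, with density $\pi_\omega$. Given $\mu$, use the design whose record probabilities are $q_a(\xi)$. This design depends on $\mu$. That is allowed, because validity and $R(C)$ both range over all pairs of a mean and a design.

Let $\mathcal G$ be generated by $a$ and by

$$\mu^\circ=\mu+v^*\gamma,\qquad\xi^\circ=\xi-v^*g_a,\qquad X_T-\mu^\circ .$$

The data are $\mathcal G$-measurable, since $X_t=\mu^\circ+V_t^{1/2}\xi^\circ_t$ for $t<T$. The variable $v^*$ is independent of $(a,\mu,\xi,X_T-\mu^\circ)$. Its density given $\mathcal G$ is therefore

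$$f(v)\propto\varphi(v)\,\pi_\omega(\mu^\circ-v\gamma)\,(q_a\varphi)(\xi^\circ+vg_a).\tag{A.6}$$

It follows that $I(f)=E[S^2\mid\mathcal G]$, where

$$S=\gamma'\mu/\omega^2+\partial_{g_a}\log(q_a\varphi)(\xi),\qquad ES^2=J(q)+E\|\gamma\|^2/\omega^2.\tag{A.7}$$

For a valid $C$, apply (A.5) to $B=\{v:\eta'X_T-\sigma v\in C\}$ and take expectations. We have $E\int_{B^c}f\le\alpha$ and $E\int_{|v|>z}f=\alpha$. Hence

$$1-R_u\le E\Delta(f)/(2z).\tag{A.8}$$

Now apply Lemma 4 and let $\omega\to\infty$. ∎

### A.4 Minimax gain

**Proof of Theorem 2.** Rescale the arms so that $V=I$. Then $\Gamma^{-1}\le\|\gamma\|^2\le1$, and $h=\gamma/\|\gamma\|$ lies in $H$.

*A Gaussian discrepancy.* Let $\zeta_0,\zeta_1,\dots$ be independent standard normal vectors that the design does not see. For $t<T$, put

$$p_{tk}=1/V_{t,kk},\qquad\tilde p_{tk}=\min\Big\{p_{tk},\ \Big(r-\sum_{s<t}p_{sk}\Big)_+\Big\},$$

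and put $\tilde p_{tk}=0$ for $t\ge T$. These weights are determined before batch $t$, and $\sum_t\tilde p_{tk}=r$. Define

$$\tilde W_k=\frac1r\sum_{t<T}\Big\{\tilde p_{tk}X_{tk}+(\tilde p_{tk}-\tilde p_{tk}^2/p_{tk})^{1/2}\zeta_{tk}\Big\}.$$

Given the past, the terms for batch $t$ are independent $N(\tilde p_{tk}\mu_k,\tilde p_{tk})$ variables. Iterated conditioning gives $E\exp\{rx'(\tilde W-\mu)-r\|x\|^2/2\}=1$ for every $x$. So $\tilde W\sim N(\mu,I/r)$ under every design.

Similarly, $X_T+(I-V_T)^{1/2}\zeta_0$ is $N(\mu,I)$ and independent of $\tilde W$. With $p=r/(1+r)$, set

$$D(v)=\sqrt p\,\{\tilde W-m(v)-(I-V_T)^{1/2}\zeta_0\}=D(0)+\sqrt p\,v\gamma .$$

Then $D(0)\sim N(0,I)$ for every $\mu$ and design.

*The interval.* Let $A$ be the set in Lemma 2, and let $\ell=20\rho$. Define

$$b_0(v)=\frac2\ell\,E_\zeta\big|\{u\le0:\ D(v)+uh\in A\}\big|-1,$$

where $E_\zeta$ averages over the auxiliary vectors only. This is a nonrandomized tilt. It is continuous and nondecreasing, and it lies in $[-1,1]$ by Lemma 2(i).

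If $A$ contains the unit ball around $D(0)$, the length inside $E_\zeta$ grows by $2\delta\sqrt p\,\|\gamma\|$ between $v=-\delta$ and $v=\delta$, whichever $h$ was chosen. By Lemma 2(ii), Lemma 1 applies with $\kappa=2\delta\sqrt{p/\Gamma}/\ell$. This proves the first inequality. The second is immediate.

*The converse.* Fix an early path with $rI\preceq\Lambda\preceq\Gamma rI$, and let

$$W=\Lambda^{-1}\sum_{t<T}V_t^{-1}X_t,\qquad Y=\Lambda^{1/2}(W-\mu)\sim N(0,I).\tag{A.9}$$

Let $H_1=\{\Lambda^{1/2}h/\|\Lambda^{1/2}h\|:h\in H\}$, and put $Q=\Lambda/(\Gamma r)\preceq I$. The images in $H_1$ of $h$ and $\tilde h$ have inner product at most $\Gamma|h'Q\tilde h|$ in absolute value. With $M_d=\int h^{\otimes d}d\nu$,

$$\iint(h'Q\tilde h)^d\,d\nu\,d\nu=\langle M_d,Q^{\otimes d}M_d\rangle\le\|M_d\|^2=\iint(h'\tilde h)^d\,d\nu\,d\nu .$$

Expanding $\cosh$ now shows that $\rho(H_1)\ge\rho(H)/\sqrt\Gamma$.

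Apply Lemma 3 to $H_1$. For each resulting direction $h$, fix a final choice that generates it, and select that choice with probability $q_h(Y)$. Moving $\xi$ along $g_a$ moves $Y$ along $\Lambda^{1/2}\gamma$, and $g_a'\xi=(\Lambda^{1/2}\gamma)'Y$. Hence

$$\partial_{g_a}\log(q_a\varphi)(\xi)=\|\Lambda^{1/2}\gamma\|\;\partial_h\log(q_h\varphi)(Y).$$

Since $\|\Lambda^{1/2}\gamma\|^2\le\Gamma r$, we get $J(q)\lesssim r/\rho(H)^2$. Lemma 5 completes the proof. ∎

**The examples.** Take $V\propto I$.

- *Common control.* If arm $K$ is the control, then $h_K^2\ge1/(1+\Gamma^2)$ on $H$. The Frobenius norm in (A.3) is then bounded below, so $\rho\lesssim1$.
- *Arm means.* Here $H$ is the standard basis and the uniform $\nu$ is optimal. This gives $\cosh\rho^2=K+1$. Also, the estimator $\eta'E_\zeta\tilde W$ satisfies Theorem 1 with $B\lesssim\sqrt{\log K/r}$, which gives the claim for all $r$.
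- *Pairwise differences.* The set $H$ contains $\lfloor K/2\rfloor$ orthonormal vectors, so $\log K\lesssim\rho^2$. It can be split into at most $3K^2$ cells within which $h'\tilde h\ge1/2$. Thus $\mathcal E_\nu(t)\ge\cosh(t^2/2)/(3K^2)$, and $\rho^2\lesssim\log K$.
- *All linear combinations.* The uniform $\nu$ on $\{\pm K^{-1/2}\}^K$ has $\mathcal E_\nu(t)=\cosh(t^2/K)^K\le e^{t^4/(2K)}$. Hence $2K\log2\le\rho^4\le2K$.

### A.5 Large last batch

In this subsection, constants may also depend on the menu and on the fixed $\psi$, $q$ and $\omega$. The vectors $g_a$ are computed at $\varepsilon=1$.

**Proof of Theorem 3.** Let $\Psi$ be the space of families $\psi_a(\xi_{1:T-1})$ that are twice continuously differentiable with bounded first and second derivatives. Put

$$G(\psi,q)=\sum_a\int(2\partial_{g_a}\psi_a-\psi_a^2)\,q_a\varphi,\qquad J'=\sup_{\psi\in\Psi}\inf_{q\in\mathcal Q}G(\psi,q).$$

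*Step 1: $J\le J'$.* A family $q$ lies in $\mathcal Q$ exactly when it is nonnegative, sums to one, and gives each sequence of first $t$ decisions a probability depending only on $\xi_{1:t-1}$. Ratios of these probabilities recover a design. So $\mathcal Q$ is convex and weakly compact in $L^2(\varphi)^{\mathcal A}$.

The function $G$ is concave in $\psi$, and linear and weakly continuous in $q$. Under these conditions the minimax theorem of Fan (1953) gives $q^*\in\mathcal Q$ with $G(\psi,q^*)\le J'$ for all $\psi$.

For $\theta\in(0,1)$, let $U_\theta F(x)=EF(\theta x+\sqrt{1-\theta^2}Z)$. This operator is self-adjoint, preserves $\mathcal Q$ and $\Psi$, and satisfies $\partial U_\theta=\theta U_\theta\partial$. By Jensen's inequality,

$$G(\psi,U_\theta q^*)\le\theta^{-2}G(\theta U_\theta\psi,q^*)\le\theta^{-2}J'.$$

The constant family $q^0_a=1/|\mathcal A|$ satisfies $G(\psi,q^0)\le\max_a\|g_a\|^2$, by Gaussian integration by parts.

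The mixture $q=\theta U_\theta q^*+(1-\theta)q^0$ lies in $\mathcal Q^\circ$. For this $q$, the family $\psi_a=-\partial_{g_a}\log(q_a\varphi)$ lies in $\Psi$, and integration by parts gives $G(\psi,q)=J(q)$. Hence $J\le J'/\theta+(1-\theta)\max_a\|g_a\|^2$. Let $\theta\to1$.

*Step 2: the interval.* Fix $\psi\in\Psi$. Take the tilt $b(v)=\varepsilon\psi_a(\hat\xi(v))$, where $\hat\xi_t(v)=V_t^{-1/2}(X_t-m(v))$ for $t<T$. Then $b'(v)=\varepsilon^2\partial_{g_a}\psi_a(\hat\xi(v))=O(\varepsilon^2)$. For small $\varepsilon$, both functions $v+b(v)\mp\operatorname{cv}(b(v))$ have slope at least $1/2$. So $C_b$ is an interval and (A.2) holds.

Let $M=1+\|\xi\|+\|X_T-\mu\|/\varepsilon$. Its moments are bounded uniformly over $\varepsilon$, $\mu$ and designs. Since $b(\pm z)=O(\varepsilon M)$, we have $v_\pm=\pm z+O(\varepsilon M)$. On $[v_-,v_+]$ we also have $\hat\xi_t(v)=\xi_t+O(\varepsilon M)$. Equations (A.1) and (A.2) then give

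$$|C_b|/\sigma=2z+z\varepsilon^2\psi_a(\xi)^2-2z\varepsilon^2\partial_{g_a}\psi_a(\xi)+O(\varepsilon^3M^4).$$

Thus, uniformly over $\mu$ and designs,

$$E\,\frac{|C_b|}{2z\sigma}=1-\tfrac12\varepsilon^2G(\psi,q)+O(\varepsilon^3).\tag{A.10}$$

By Lemma 1(i) and Step 1, $\liminf(1-R_c)/\varepsilon^2\ge J/2$.

*Step 3: the converse.* Fix $q\in\mathcal Q^\circ$ and $\omega$, and use the construction of Lemma 5. The law of $(\mu,\xi,a,v^*)$ does not depend on $\varepsilon$, while $\gamma$ and $g_a$ are multiplied by $\varepsilon$. Let $S$ be the variable in (A.7) at $\varepsilon=1$.

By (A.6), $\log(f/\varphi)$ has derivative $\varepsilon S$ at $v^*$, and its second derivative is $O(\varepsilon^2)$ everywhere. For each realization, after normalizing,

$$\lambda f(v)=\exp\{(z^2-v^2)/2+\varepsilon Sv+O(\varepsilon^2(1+v^2))\}.$$

The integrand of $\Delta(f)$ therefore vanishes unless $v=\pm z+O(\varepsilon)$. In that region, $\lambda f(v)-1=-z(|v|-z)\pm\varepsilon Sz+O(\varepsilon^2)$. Each endpoint contributes a triangle of area $z\varepsilon^2S^2/2+O(\varepsilon^3)$. So $\Delta(f)/\varepsilon^2\to zS^2$.

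By Lemma 4, $\Delta(f)/\varepsilon^2\lesssim E[S^2\mid\mathcal G]$. Conditional expectations of a fixed integrable variable are uniformly integrable, so the expectations converge too. Now (A.8) gives $\limsup(1-R_u)/\varepsilon^2\le ES^2/2$. Let $\omega\to\infty$ and take the infimum over $q$. Since $R_u\le R_c$, both expansions follow. ∎

**Proof of Corollary 1.** The stated tilt corresponds to $\psi_a=g_a'\xi$. Since $\gamma$ is the same for all records, the coefficient of $\xi_t$ in $g_a'\xi$ is determined before batch $t$. Hence $E(g_a'\xi)^2=E\|g_a\|^2$, and $G(\psi,q)=E\|g_a\|^2$ for every design. By (A.10) and Theorem 3, $J\ge\min_a\|g_a\|^2$. Constant families $q$ that concentrate on a minimizing record give the reverse inequality.

The naive interval has relative length

$$\Big\{\frac{\eta'(\varepsilon^{-2}V_T^{-1}+\Lambda)^{-1}\eta}{\varepsilon^2\eta'V_T\eta}\Big\}^{1/2}=1-\tfrac12\varepsilon^2\|g_a\|^2+O(\varepsilon^4).$$

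Its expectation agrees with (A.10) up to $O(\varepsilon^3)$. ∎

### A.6 Large earlier batches

**Proof of Theorem 4.** Take $V=I$ and $\|\eta\|=1$, so that $\Gamma^{-1/2}\le\sigma\le1$.

*Nets.* Sudakov's inequality states that an $x$-separated set $N$ satisfies $E\max_{h\in N}h'Z\ge cx\sqrt{\log|N|}$, for an absolute $c>0$ (Ledoux and Talagrand, 1991). Let $s\ge1$, and let $x_s$ be a sufficiently large absolute multiple of $w_s/\sqrt s$. Then $H_0$ has no $x_s$-separated subset of size $\lfloor e^s\rfloor$. A maximal separated subset is therefore an $x_s$-net with at most $e^s$ points. Approximating any $e^r$ targets by points of this net gives

$$w_r\le w_s+x_s\sqrt{2(r+\log2)}\lesssim\sqrt{r/s}\;w_s\qquad(1\le s\le r).\tag{A.11}$$

*Upper bound.* Let $h$ be the point nearest $\eta$ in the net for $s=r$. With $\tilde W$ as in Section A.4, put

$$\hat\tau=h'E_\zeta\tilde W+(\eta-h)'X_T .$$

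The error of the first term is at most $E_\zeta$ of the maximum of $|h'(\tilde W-\mu)|$ over the net. Given $\mathcal F$, the error of the second is normal with standard deviation at most $x_r$. So $E|\hat\tau-\tau|\le w_r/\sqrt r+x_r$ under every design. By Markov's inequality, $\hat\tau\pm(w_r/\sqrt r+x_r)/\alpha$ is valid. This gives $R_u\lesssim w_r/\sqrt r$.

*Lower bound.* Fix an early path with $rI\preceq\Lambda\preceq\Gamma rI$. Choose $\kappa\in(0,1/2)$ such that $\kappa+2\kappa^{2/3}\le(1/2-\alpha)/2$, and put $s=\kappa^2r/\Gamma$.

Suppose first that $s<1$. Apply the Neyman–Pearson argument of Proposition 1 to the pooled data of a nonadaptive design. This gives $R_u\ge R_*/\sqrt{1+\Gamma r}$. That suffices, since $r$ is then bounded and $w_r\le2\sqrt r$.

Now suppose $s\ge1$. Choose $N\subset H_0$ with $|N|\le e^s$ and $E\max_{h\in N}|h'Z|\ge w_s/2$. Fix a final choice for each $h\in N$. Draw $\mu\sim N(0,\omega^2I)$, and define $W$ and $Y$ by (A.9). Let the design select the $h\in N$ that maximizes $|h'(W-\mu)|$, breaking ties in a fixed order. Write $u=h'(W-\mu)$, $S=\operatorname{sign}u$ and $\bar u=E|u|$. By symmetry, $S$ is uniform given $h$. Since $\Lambda^{-1}\succeq I/(\Gamma r)$, Jensen's inequality gives $\bar u\ge w_s/(2\sqrt{\Gamma r})$.

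We first show that $|u|$ is rarely small. Let $d$ be the largest standard deviation of $\tilde h'(W-\mu)$ over $\tilde h\in N$. The normal density bound gives $P(|u|<\kappa\bar u)\le\kappa\bar u/d$. The Poincaré and Chebyshev inequalities bound the same probability by $4d^2/\bar u^2$. The smaller of the two bounds is at most $2\kappa^{2/3}$.

We next show that $S$ is hard to guess. The data consist of $h$, $W$, the residuals $(X_t-W)_{t<T}$, and

$$D=X_T-W=V_T^{1/2}Z-\Lambda^{-1/2}Y,$$

where $Z$ is independent of $Y$. The residuals are independent of $(\mu,Y,Z)$. As $\omega\to\infty$, $W$ becomes independent of $(Y,Z)$, up to a vanishing error in total variation.

Talagrand's (1996) inequality states that any law $Q$ on $\mathbb R^K$ can be coupled with $N(0,I)$ at mean squared distance at most $2\,\mathrm{KL}(Q\,\|\,N(0,I))$. Apply it to the law of $Y$ given $(h,S)$, whose divergence is $\log\{1/P(h,S)\}$. Let $D^\circ$ be $D$ with $Y$ replaced by an independent standard normal vector. We have $\|V_T^{-1/2}\Lambda^{-1/2}\|^2\le\Gamma/r$. Convexity of the divergence, applied to the coupling, therefore gives

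$$\mathrm{KL}\big((h,S,D)\,\big\|\,(h,S,D^\circ)\big)\le\frac\Gamma r\log(2|N|)\le2\kappa^2 .$$

The sign $S$ is uniform given $(h,D^\circ)$. By Pinsker's inequality, no function of the data equals $S$ with probability above $1/2+\kappa+o(1)$.

Finally, suppose that $C$ covers $\tau$, that $|C|<2\kappa\bar u$, and that $|u|\ge\kappa\bar u$. Then $S$ is the sign of $h'W$ minus the midpoint of $C$. For a valid $C$, it follows that

$$1-\alpha\le P(|C|\ge2\kappa\bar u)+2\kappa^{2/3}+\tfrac12+\kappa+o(1).$$

Letting $\omega\to\infty$ gives $\bar u\lesssim R_u$. By (A.11), $w_r/\sqrt r\lesssim\bar u$, which completes the proof. ∎
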